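# Conditional Tensor Diffusion at the Minimax Rate: How the Treatment Mask Sets the Cost of Counterfactual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual analysis of panel and tensor data often requires the joint law of the missing control outcomes given the observed ones. Kong, Li, Mao, and Wu (2026) learn this law by masked Tucker diffusion. With $n$ training tensors, core dimension $r$, and largest mode dimension $p_{\max}$, their score error decays as $n^{-2/(r+5)}+p_{\max}n^{-(r+3)/(r+5)}$, multiplied by a factor that grows with the missing region. We improve this rate to $n^{-2/(r+1)}+p_{\max}/n$, remove that factor, and determine the dependence on the stopping time and the noise level. The new rate holds for every mask under weaker regularity conditions. It is minimax optimal up to logarithms for score error, conditional relative entropy, and squared conditional total variation. It is the worst case of a finer rate, which depends on the spectrum of the observed loadings and is attained adaptively. The hardest design hides exactly one core direction.

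## 1. Introduction

To decide whether an intervention reached a target, an analyst needs a distribution for the outcomes that would have occurred without it. In a panel or tensor, these outcomes form a large and dependent missing region. A natural question is how many complete control tensors are needed to learn their conditional distribution.

Kong et al. (2026) study this question in a Tucker factor model with $p$ entries, core dimension $r$, and noise scale $\sigma^2=p^{-\beta}$. Their method, CFT-Diff, diffuses the $p_{\mathcal T}$ missing entries and stops the reverse process at a time $t_0\gtrsim\sigma^2$. Their main estimation result (Theorem 3.2) bounds the time-integrated score error by

$$
\widetilde O\Big[\frac{d_{\mathcal T,\beta}}{t_0}\Big\{n^{-\frac2{r+5}}+p_{\max}n^{-\frac{r+3}{r+5}}\Big\}\Big],\qquad d_{\mathcal T,\beta}=r+p_{\mathcal T}\sigma^2 . \tag{1.1}
$$

Their distribution and coverage guarantees are derived from (1.1). They give no lower bound.

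We show that the minimax rate is, up to logarithms,

$$
\bar\rho+\frac{p_{\max}}n,\qquad 
\bar\rho=\min\Big\{1,\ (n\tau^{r/2})^{-\frac2{r+1}},\ \frac1{n\sqrt\tau\,\sigma^{r-1}}\Big\},\qquad \tau=t_0+\sigma^2, \tag{1.2}
$$

for every $t_0\in[0,1]$. The table compares the guarantees, omitting logarithms.

| Quantity | Kong et al. (2026) | This paper |
|---|---|---|
| Score error, core term | $d_{\mathcal T,\beta}\,t_0^{-1}n^{-2/(r+5)}$ | at most $t_0^{-r/(r+1)}n^{-2/(r+1)}$ |
| Score error, loading term | $d_{\mathcal T,\beta}\,t_0^{-1}p_{\max}n^{-(r+3)/(r+5)}$ | at most $p_{\max}/n$ |
| Relative entropy, core term at their $t_0$ | $d_{\mathcal T,\beta}\,n^{-\frac5{3(r+5)}}$ | at most $n^{-\frac5{3(r+5)}\cdot\frac{r+6}{r+1}}$ |
| Stopping time | $t_0\gtrsim\sigma^2$ | $t_0\ge0$ |
| Core regression | Lipschitz in space and time | Lipschitz in space |

The exponent $2/(r+1)$ is better than the exponent $2/(r+2)$ of Lipschitz regression in $r$ variables. The gain comes from a trade-off. If the observed entries determine every core direction accurately, the core distribution has little effect on the score. If some direction is determined poorly, the core regression is Gaussian-smoothed along that direction, which makes it cheaper to learn.

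### 1.1 Contributions

We make three contributions. First, we prove a score bound that adapts to the treatment design (Theorem 3.2). The estimator keeps the encoder, decoder, and denoising loss of CFT-Diff. It replaces the ReLU core by one softmax layer with a clipped residual, and it selects two tuning parameters on held-out data. No incoherence or identifiability condition is placed on the loadings.

Second, we prove matching lower bounds. The core term is optimal for each design in which the treated region carries a fixed share of some core direction, even if the loadings are known (Theorem 4.2). Both terms of (1.2) are necessary under block treatment (Theorem 4.3). The exponent $2/(r+1)$ remains optimal under all the assumptions of Kong et al. (Proposition 4.2).

Third, we carry the score bound over to the counterfactual distribution, including its unsmoothed version, and to prediction intervals (Theorem 4.1 and Corollary 4.1).

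### 1.2 Related Literature

*Diffusion with factor structure.* The model, the score decomposition, and the masked architecture used here are due to Kong et al. (2026), whose bound is the best we know for this problem. Their analysis builds on Chen, Huang, et al. (2023), who obtain the exponent $2/(r+5)$ for data on a subspace. Chen, Xu, et al. (2025) treat unconditional factor models. Chakraborty and Dunson (2026) study estimation of the latent density under pervasive loadings.

*Optimal score estimation.* Minimax results without conditioning include Oko et al. (2023), Wibisono et al. (2024), and Zhang et al. (2024). Yakovlev and Puchkin (2025) analyze denoising score matching for noisy low-dimensional data, and Baliga (2026) studies growing dimension. Fu et al. (2024) and Tang et al. (2024) give optimal conditional rates under smoothness conditions on the conditional density. In our problem the regularity condition concerns a posterior mean, and the mask determines how much smoothing each direction receives.

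*Proof techniques.* Moment matching for Gaussian mixtures follows Ghosal and van der Vaart (2001). Bounding a posterior mean through the logarithm of the mixture density is standard in empirical Bayes (Jiang and Zhang 2009, Saha and Guntuboyina 2020). The separate treatment of the quadratic and noise terms follows Mendelson (2015) and Liang et al. (2015). We use these tools to obtain an oracle inequality whose noise level is the uncertainty that the mask leaves in the core.

*Organization.* Section 2 states the model. Section 3 gives the estimator and its score guarantees. Section 4 treats distribution recovery, lower bounds, and intervals, and Section 5 concludes. The proofs follow the references.

*Notation.* We write $\|\cdot\|$ for the Euclidean or operator norm and $\|v\|_B^2=v^\top Bv$. Constants $c,C>0$ depend only on the fixed model constants. The symbol $\asymp$ denotes comparison up to such constants, in the semidefinite order for matrices. Throughout, $L=(\log n)^2$, and $n$ exceeds a constant.

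## 2. Masked Tucker Diffusion: Preliminaries

### 2.1 Model and Conditional Score

We observe $n$ independent copies of the vectorized control tensor

$$
x=Af+\sigma\Sigma^{1/2}e,\qquad A=A_D\otimes\cdots\otimes A_1,\qquad \Sigma=\Sigma_D\otimes\cdots\otimes\Sigma_1 .
$$

Here $e\sim N(0,I_p)$ is independent of $f\in\mathbb R^r$, $p=\prod_dp_d$, and $r=\prod_dr_d$. The pair $(A,\Sigma)$ is *admissible*: each $A_d\in\mathbb R^{p_d\times r_d}$ has orthonormal columns, and each $\Sigma_d$ is diagonal with entries in $[\sigma_{\min}^2,\sigma_{\max}^2]$. The order $D$, the ranks, and the positive variance bounds are fixed. As in Kong et al., these quantities and $\sigma^2=p^{-\beta}\in[1/p,1]$ are known.

Let $M$ be the coordinate projection onto the treated set $\mathcal T$, and put $x_{\mathcal C}=(I-M)x$. With $\alpha_t=e^{-t/2}$, $h_t=1-e^{-t}$, and an independent $z\sim N(0,I_p)$, the forward process has marginals $x_{\mathcal T,t}=\alpha_tMx+h_t^{1/2}Mz$. Its conditional law and score are denoted by $P_t^{\mathcal T}(\cdot\mid x_{\mathcal C})$ and $s_t$.

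It is convenient to index time by $u=e^t-1$. Define

$$
y_u=x_{\mathcal C}+\alpha_t^{-1}x_{\mathcal T,t}=x+\sqrt u\,Mz,\qquad \Omega_u=\sigma^2\Sigma+uM,
$$

$$
V_u=(A^\top\Omega_u^{-1}A)^{-1},\qquad g_u=V_uA^\top\Omega_u^{-1}y_u .
$$

Since $y_u\mid f\sim N(Af,\Omega_u)$, completing the square shows that $g_u$ is sufficient for $f$ and that $g_u\mid f\sim N(f,V_u)$. Put $\xi_u(g)=\mathbb E(f\mid g_u=g)$. Differentiating the mixture density gives the decomposition in Proposition 3.1 of Kong et al.:

$$
s_t=\alpha_t^{-1}S_u^*(y_u),\qquad S_u^*(y_u)=M\Omega_u^{-1}\{A\xi_u(g_u)-y_u\}. \tag{2.1}
$$

### 2.2 Assumptions and Losses

Fix $0<c_f\le1/(4r)$, $L_g\ge2$, and $C_T\ge D+2$. We work in the range

$$
0\le t_0\le1,\qquad 2\le T\le C_T\log n,\qquad p_{\max}\le n/L^3 .
$$

This includes the horizon used for generation by Kong et al. When the last condition fails, their bound (1.1) does not tend to zero.

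**Assumption 2.1 (Core moments).** $\mathbb Eff^\top\succeq c_fI$ and $\mathbb E\exp(c_f\|f\|^2)\le2$.

**Assumption 2.2 (Spatial regularity).** For each $t\in[t_0,T]$, the map $\xi_u$ is $L_g$-Lipschitz on $\{g:\|\alpha_tg\|_\infty\le R\}$. Here $R=C_R\sqrt{\log n}$, and $C_R$ is a sufficiently large constant.

The core regression of Kong et al. is $\Xi(g,t)=\alpha_t\xi_u(g/\alpha_t)$, so their Assumptions 3.1–3.3 imply ours. They also require a centered core with a density, and a fixed Lipschitz constant for $\Xi$ in $t$. Let $\mathcal P$ be the class of laws satisfying Assumptions 2.1 and 2.2.

For a score $s$ and a conditional distribution $Q$, define

$$
\mathcal R(s)=\int_{t_0}^T\mathbb E\|s(x_{\mathcal T,t},x_{\mathcal C},t)-s_t(x_{\mathcal T,t}\mid x_{\mathcal C})\|^2\,dt,
$$

$$
\mathcal K(Q)=\mathbb E\,\mathrm{KL}\{P^{\mathcal T}_{t_0}(\cdot\mid x_{\mathcal C})\,\|\,Q(\cdot\mid x_{\mathcal C})\},\qquad
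\mathcal D(Q)=\mathbb E\,\mathrm{TV}\{P^{\mathcal T}_{t_0}(\cdot\mid x_{\mathcal C}),Q(\cdot\mid x_{\mathcal C})\}.
$$

The expectations are over a fresh tensor. Pinsker's and Jensen's inequalities give $2\mathcal D^2\le\mathcal K$.

## 3. Learning the Conditional Score

### 3.1 The Resolution of a Treatment Design

Let $0\le\lambda_1\le\cdots\le\lambda_r\le1$ be the eigenvalues of $G=A^\top(I-M)A$. Each is the share of one core direction that falls on observed entries. Define

$$
\ell_j=\Big(\frac1\tau+\frac{\lambda_j}{\sigma^2}\Big)^{-1/2},\qquad \kappa=\frac{\ell_1^2}\tau\in\Big[\frac{\sigma^2}{2\tau},1\Big].
$$

Thus $\ell_j$ is the order of the noise in direction $j$ of the core statistic at time $t_0$. Define $b_*>0$ and the design-dependent rate $\rho$ by

$$
nb_*^2\prod_{j=2}^r(\ell_j\vee b_*)=\ell_1,\qquad\quad \rho=\frac{(b_*\wedge\ell_1)^2}{\tau}. \tag{3.1}
$$

The equation has a unique solution because its left side increases from $0$ to $\infty$. Since $\sigma/\sqrt2\le\ell_j\le\sqrt\tau$, we have $nb_*^{r+1}\le\sqrt\tau$ and $nb_*^2\sigma^{r-1}\le C\sqrt\tau$. Hence $\rho\le C\bar\rho$ for every design.

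Suppose, for example, that $k$ eigenvalues vanish and the others are bounded away from zero. Solving (3.1) gives

$$
\rho\asymp\begin{cases}
\dfrac{\sigma^2}{\tau}\min\{1,(n\sigma^r)^{-1}\},&k=0,\\[2mm]
\min\big\{1,\ (n\tau^{r/2})^{-2/(r-k+2)},\ (n\tau^{k/2}\sigma^{r-k})^{-1}\big\},&1\le k\le r.
\end{cases} \tag{3.2}
$$

The worst case $\bar\rho$ is attained at $k=1$.

### 3.2 Estimation

*Score class.* For an admissible candidate $(\widetilde A,\widetilde\Sigma)$, form $\widetilde\Omega_u$, $\widetilde V_u$, and $\widetilde g=\widetilde V_u\widetilde A^\top\widetilde\Omega_u^{-1}y$ as in Section 2.1. Take a bandwidth $b\in[0,1]$, and for $k\le J$ take centers $\theta_k\in\mathbb R^r$ with $\|\theta_k\|\le n$ and offsets $\nu_k\in[-n,0]$. Set

$$
\widetilde\xi_u(g)=\sum_{k=1}^J\theta_k\,\mathrm{softmax}_k\Big(\nu_k-\tfrac12\|g-\theta_k\|^2_{(\widetilde V_u+b^2I)^{-1}}\Big).
$$

Given a clipping level $\bar\kappa\le1$, let $\Pi_u$ be the projection onto the centered ball of radius $L\sqrt{\bar\kappa(u+\sigma^2)}$. The candidate score is $s=\alpha_t^{-1}S_u(y_u)$, where

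$$
S_u(y)=M\widetilde\Omega_u^{-1}\Big[\widetilde A\big\{\widetilde g+\Pi_u(\widetilde\xi_u(\widetilde g)-\widetilde g)\big\}-y\Big]. \tag{3.3}
$$

Let $\mathcal S(J,\bar\kappa)$ be the resulting class, with all other parameters free.

*Training and selection.* Put $t_1=t_0\vee e^{-L}$ and use the denoising loss

$$
\mathcal L(x;s)=\int_{t_1}^T\mathbb E_z\|s(x_{\mathcal T,t},x_{\mathcal C},t)+h_t^{-1/2}Mz\|^2\,dt .
$$

On the first half of the sample, minimize the average loss over $\mathcal S(J,\bar\kappa)$ for every pair of integer powers of two with $J\in[1,n]$ and $\bar\kappa\in[\sigma^2/4,1]$. Minimizers exist by compactness. Let $\widehat s$ be the fit with the smallest average loss on the second half. This procedure uses neither $L_g$ nor the eigenvalues $\lambda_j$.

### 3.3 Design-Adaptive Guarantees

**Theorem 3.1 (Conditional score approximation).** Suppose Assumption 2.1 holds and $\kappa\le\bar\kappa\le1$.

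1. Every $s\in\mathcal S(J,\bar\kappa)$ with $(\widetilde A,\widetilde\Sigma)=(A,\Sigma)$ satisfies $\mathcal R(s)\le CL^3\bar\kappa$.
2. Let $b=0$, or let $b=b_*$ and suppose Assumption 2.2 holds. Put $J_b=C_1L^{3r/2}\prod_{j=1}^r(\ell_j\vee b)^{-1}$ for a large constant $C_1$. If $J_b\le J\le n$, then some $s\in\mathcal S(J,\bar\kappa)$ satisfies $\mathcal R(s)\le CLb^2/\tau+1/n$.

One set of centers serves all diffusion times, so time adds no dimension to the approximation problem. Our main upper bound includes the cost of learning all the parameters.

**Theorem 3.2 (Conditional score generalization).** Under Assumptions 2.1 and 2.2, for every mask and with probability at least $1-1/n$,

$$
\mathcal R(\widehat s)\le C(\log n)^{3r+12}\Big\{\rho+\frac{1+\kappa p_{\max}}n\Big\}\le C'(\log n)^{3r+12}\Big\{\bar\rho+\frac{p_{\max}}n\Big\}. \tag{3.4}
$$

Under Assumption 2.1 alone, the first inequality holds with $\rho$ replaced by $\rho_0=\kappa\min\{1,(n\ell_1\cdots\ell_r)^{-1}\}$.

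The proof shows that each fitted parameter costs $\widetilde O(\kappa/n)$, regardless of the number of missing entries. Equation (3.1) balances the resulting cost $\kappa J_b/n$ against the bias $b^2/\tau$.

If $t_0=0$, or if $\lambda_1$ is bounded away from zero, then every $\ell_j\asymp\sigma$ and $\rho_0\asymp\rho$. In these cases the rate holds without any smoothness assumption.

## 4. Optimal Counterfactual Distribution Recovery

### 4.1 Recovery of the Conditional Distribution

Let $Q_s(\cdot\mid x_{\mathcal C})$ be the law at time $T-t_0$ of the reverse process

$$
dX_v=\{X_v/2+s(X_v,x_{\mathcal C},T-v)\}\,dv+M\,dB_v,\qquad X_0\sim N(0,M),
$$

where $B$ is a standard Brownian motion. The next inequality is a form of the usual Girsanov bound (Chen, Chewi, et al. 2023; Kong et al. 2026, Proposition 4.1).

**Proposition 4.1 (Transfer).** Suppose Assumption 2.1 holds. Suppose also that, for each $x_{\mathcal C}$, the score $s$ is Lipschitz with linear growth in its first argument, uniformly in time. Then $\mathcal K(Q_s)\le\mathcal R(s)/2+Cpe^{-T}$.

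**Theorem 4.1 (Distribution recovery).** Suppose Assumptions 2.1 and 2.2 hold and $T\ge(D+2)\log n$. With probability at least $1-1/n$,

$$
2\mathcal D(Q_{\widehat s})^2\le\mathcal K(Q_{\widehat s})\le C(\log n)^{3r+12}\Big\{\rho+\frac{1+\kappa p_{\max}}n\Big\}.
$$

Under Assumption 2.1 alone, the same holds with $\rho_0$ in place of $\rho$.

Kong et al. choose $t_0=n^{-1/(3r+15)}$ up to logarithms. For that same target, Theorem 4.1 gives

$$
\mathcal K(Q_{\widehat s})=\widetilde O\Big(n^{-\frac{5(r+6)}{3(r+1)(r+5)}}+\frac{p_{\max}}n\Big).
$$

For a $2\times2$ core, the core exponent doubles from $5/27$ to $10/27$. At $t_0=0$, the theorem recovers the unsmoothed counterfactual law with error $\widetilde O\{(p^{\beta r/2}+p_{\max})/n\}$.

### 4.2 Minimax Lower Bounds

We say that a family of laws has *lower rate* $\delta$ if all estimators $\widetilde Q$ and $\widetilde s$ based on $n$ complete tensors satisfy

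$$
\sup_PP^{\otimes n}\{\mathcal D(\widetilde Q)^2\ge c\delta\}\ge\tfrac12,\qquad
\sup_PP^{\otimes n}\{\mathcal R(\widetilde s)+pe^{-T}\ge c\delta\}\ge\tfrac12 .
$$

The suprema are over the family. The first inequality also bounds $\mathcal K$ from below. At the horizon of Theorem 4.1, $pe^{-T}\le n^{-2}$.

**Theorem 4.2 (Lower bound for each design).** Fix any mask and any admissible $(A,\Sigma)$. The laws in $\mathcal P$ with these parameters have lower rate $(1-\lambda_1)\rho$.

Thus $\rho$ is the correct cost of learning the core whenever $\lambda_1$ is bounded away from one.

Call $\mathcal T=\mathcal T_1\times\cdots\times\mathcal T_D$ a *block mask* if each $\mathcal T_d$ is nonempty and $p_d-|\mathcal T_d|\ge\max(r_d,p_d/2)$. Simultaneous adoption by a minority of units late in a panel is an example.

**Theorem 4.3 (Minimax rate).** For every block mask, $\mathcal P$ has lower rate $\bar\rho+p_{\max}/n$.

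Together with Theorems 3.2 and 4.1, this establishes (1.2). The additional assumptions of Kong et al. do not permit a better core exponent.

**Proposition 4.2 (Optimality under regularity in time).** Take a block mask, $n^{-2/(2r+1)}\le t_0\le1$, and $\sigma\le(\sqrt{t_0}/n)^{1/(r+1)}$. Consider the laws in $\mathcal P$ with the following properties:

- The core is centered, and its density is between one half and twice the standard Gaussian density.
- $\Xi(0,t)=0$, and $\Xi$ is $L_t$-Lipschitz in $t$ on $\{\|g\|_\infty\le R\}\times[t_0,T]$.

For a sufficiently large constant $L_t$, this family has lower rate $(nt_0^{r/2})^{-2/(r+1)}/L$.

The range of $t_0$ includes the choice of Kong et al. The condition on $\sigma$ holds, for example, with $D\ge2$, strong factors $\sigma^2=1/p$, and $p_d=\lceil(n/\sqrt{t_0})^{1/(r+1)}\rceil$.

### 4.3 Counterfactual Prediction Intervals

Take $n_e$ fresh tensors and a nonzero weight vector $w=Mw$. Put $Y_t=n_e^{-1/2}\sum_{i=1}^{n_e}w^\top x^{(i)}_{\mathcal T,t}$. Let $\widehat I$ be the central $1-\alpha$ interval of the same summary when the missing regions are drawn independently from $Q_{\widehat s}$.

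**Corollary 4.1 (Coverage).** Assume the conditions of Theorem 4.1 with $t_0=n^{-2/(2r+1)}$ and $\mathbb Ef=0$. Suppose the density of $Y_0$ given the observed controls is at most $B_Y$. For a training sample in the event of Theorem 4.1,

$$
\mathbb E\big|\mathbb P(Y_0\in\widehat I\mid x_{\mathcal C}^{1:n_e})-(1-\alpha)\big|
=\widetilde O\Big\{(\sqrt{n_e}+B_Y\|w\|)\,n^{-\frac1{2r+1}}+\sqrt{n_ep_{\max}/n}\Big\}.
$$

When $n_e$ and $B_Y\|w\|$ are bounded, the first term has exponent $1/(2r+1)$. The corresponding bound of Kong et al., at their larger stopping time, contains a term with exponent $1/(9r+45)$.

## 5. Conclusion

The cost of learning a counterfactual distribution in the Tucker model depends on how well the observed entries resolve each core direction. A single estimator adapts to these resolutions, and its worst-case rate is optimal up to logarithms.

Like (1.1), our upper bounds concern exact empirical minimizers and a continuous-time sampler. They are proved for the class (3.3) and not for the original ReLU core. We have not optimized the logarithms. The loading term is shown to be optimal only in the worst case over designs, and the exact core rate as $\lambda_1\to1$ remains open.

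# Technical Proofs

## EC.1 Conventions and Posterior Localization

Let $u_0,u_1,u_2$ be the values of $u$ at $t_0,t_1,T$, and put $\tau_u=u+\sigma^2$. Then $\tau\le\tau_{u_0}\le2\tau$. Since $du=\alpha_t^{-2}dt$,

$$
\mathcal R(S)=\int_{u_0}^{u_2}\mathbb E\|S_u(y_u)-S^*_u(y_u)\|^2du,\qquad
\mathcal L(x;S)=\int_{u_1}^{u_2}\mathbb E_z\|S_u(y_u)+u^{-1/2}Mz\|^2du .
$$

Diagonal matrices and coordinate directions in the core space refer to an ordered orthonormal eigenbasis of $G$. The variance bounds give

$$
V_u^{-1}\asymp(I-G)/\tau_u+G/\sigma^2\asymp I/\tau_u+G/\sigma^2 . \tag{EC.1}
$$

Consequently, for $u\ge u_0$,

$$
c\,\mathrm{diag}(\ell_j^2)\preceq V_u\preceq C\kappa\tau_uI,\qquad \|M\Omega_u^{-1}\|\le\frac C{\tau_u},\qquad
\int_{u_0}^{u_2}\frac{du}{\tau_u}\le L,\qquad \int_{u_0}^{u_2}\frac{du}{\tau_u^2}\le\frac1\tau . \tag{EC.2}
$$

The second bound also holds for every candidate $\widetilde\Omega_u$.

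Call a quantity *negligible* if it is at most $n^Ce^{-cL}$. Such a quantity is eventually smaller than any fixed power of $1/n$. We have $p,\sigma^{-2},u_2\le n^C$, so all true and candidate matrices $\Omega_u^{\pm1},V_u^{\pm1}$ have norm at most $n^C$. Every candidate satisfies $\|S_u(y)\|\le n^C(1+\|y\|)$. Moments of any fixed order of $y_u$, $g_u$, $\xi_u(g_u)$, and $S^*_u(y_u)$ are polynomially bounded in $n$. By Hölder's inequality, events of negligible probability therefore contribute negligibly to the expectations below, also after integration against $du$ or $u^{-1/2}du$.

Let $\pi$ be the law of $f$, and define

$$
k_u(g)=\int e^{-\frac12\|g-f\|^2_{V_u^{-1}}}\pi(df),\qquad \chi_u=\mathbf 1\{k_u(g_u)\ge e^{-L}\},\qquad \eta_u=S^*_u(y_u)+u^{-1/2}Mz .
$$

**Lemma EC.1.** Uniformly in $u\in[u_0,u_2]$ with $u>0$, the probability $\mathbb P(\chi_u=0)$ is negligible. On $\{\chi_u=1\}$,

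$$
\|\xi_u(g_u)-g_u\|^2\le CL\kappa\tau_u,\qquad \mathbb E(e^{\langle a,\eta_u\rangle}\mid y_u)\le e^{v_u\|a\|^2/2}\quad(a\in\mathbb R^p),
$$

where $v_u=C\{L\kappa/\tau_u+\sigma^2/(u\tau_u)\}$. Moreover, $\bar v:=\int_{u_1}^{u_2}v_u\,du\le CL^2\kappa$.

*Proof.* The density of $g_u$ is $k_u/\sqrt{\det(2\pi V_u)}\le n^Ck_u$. Outside a negligible event, $g_u$ lies in a ball of radius $n^C$. Integrating the density over the part of this ball where $k_u<e^{-L}$ proves the first claim.

Bayes' formula gives $\mathbb E\{\exp(\frac12\|f-g_u\|^2_{V_u^{-1}})\mid y_u\}=1/k_u(g_u)$. On $\{\chi_u=1\}$, Jensen's inequality therefore yields

$$
\mathbb E\Big[\exp\Big\{\frac{\|f-g_u\|^2}{2L\|V_u\|}\Big\}\,\Big|\,y_u\Big]\le e .
$$

With (EC.2), this bounds $\xi_u(g_u)-g_u$. It also shows that $f-\xi_u(g_u)$ is conditionally sub-Gaussian with variance proxy $CL\kappa\tau_u$ (Vershynin 2018, Proposition 2.5.2 and Lemma 2.6.8).

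By (2.1),

$$
\eta_u=M\Omega_u^{-1}A\{\xi_u(g_u)-f\}+\big[u^{-1/2}Mz-M\Omega_u^{-1}(y_u-Af)\big].
$$

The first term has conditional variance proxy $CL\kappa/\tau_u$. The bracket is a linear function of $(e,z)$ that is uncorrelated with $y_u-Af$, so it is independent of $(f,y_u)$. Its treated coordinates are independent centered Gaussians with variances

$$
u^{-1}-(u+\sigma^2\Sigma_{ii})^{-1}\le C\sigma^2/(u\tau_u).
$$

This proves the exponential bound.

Finally, $\int_{u_1}^\infty\sigma^2/(u\tau_u)\,du=\log(1+\sigma^2/u_1)$. If $t_0\ge\sigma^2$, this is at most $2\sigma^2/\tau\le4\kappa$. Otherwise $\kappa\ge1/4$, and it is at most $L+1$. The other part of $\bar v$ is bounded by (EC.2). $\square$

## EC.2 Proof of Theorem 3.1

Take $(\widetilde A,\widetilde\Sigma)=(A,\Sigma)$. By Lemma EC.1, $\xi_u(g_u)-g_u$ lies in the clipping ball when $\chi_u=1$. Projection onto a ball is a contraction, so on this event

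$$
\|S_u(y_u)-S_u^*(y_u)\|^2\le C\tau_u^{-2}\min\big\{L^2\bar\kappa\tau_u,\ \|\widetilde\xi_u(g_u)-\xi_u(g_u)\|^2\big\}. \tag{EC.3}
$$

Integrating the first bound proves part 1.

For part 2, let $\xi_u^b(g)=\mathbb E(f\mid g_u+bZ=g)$, where $Z\sim N(0,I_r)$ is independent. We compare $\xi_u$ with $\xi_u^b$, and then $\xi_u^b$ with a softmax map.

*Step 1: smoothing bias.* There is no bias if $b=0$. If $b=b_*$, then (3.1) gives $n^{-C}\le b\le(2/n)^{1/(r+1)}\le1/L$.

Put $k^b_u(g)=\mathbb E\exp\{-\|g-g_u\|^2/(2b^2)\}$. Cover a ball carrying all but negligible mass of $g_u$ by polynomially many cubes of diameter $b$. At each point, $k_u^b$ is at least $e^{-1/2}$ times the probability of the cube containing that point. Summing over cubes of probability less than $e^{1/2-L}$ shows that $\mathbb P\{k_u^b(g_u)<e^{-L}\}$ is negligible.

Fix $g$ with $k_u^b(g)\ge e^{-L}$ and $\|\alpha_tg\|_\infty\le R-1$. The tower property gives $\xi_u^b(g)=\mathbb E\{\xi_u(g_u)\mid g_u+bZ=g\}$. The Jensen argument of Lemma EC.1 gives $\mathbb E(\|g_u-g\|^2\mid g_u+bZ=g)\le2Lb^2$. We use Assumption 2.2 on $\{\|g_u-g\|\le1\}$ and bound the Gaussian kernel on the complement. This gives

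$$
\|\xi_u^b(g)-\xi_u(g)\|\le L_gb\sqrt{2L}+e^{L-L^2/2}\{\mathbb E\|f\|+\|\xi_u(g)\|\}. \tag{EC.4}
$$

Since $\alpha_t^2V_u\preceq CI$, the vector $\alpha_tg_u$ is uniformly sub-Gaussian. Hence $\mathbb P(\|\alpha_tg_u\|_\infty>R-1)\le n^{-2}$ for large $C_R$.

*Step 2: moment matching.* The ball of radius $R_1=\sqrt{3L/c_f}$ carries all but $2e^{-3L}$ of $\pi$. Also, $\mathbb E\|f\|\mathbf 1\{\|f\|>R_1\}\le2R_1e^{-3L}$. Cover this ball by at most $CL^{r/2}\prod_j(\ell_j\vee b)^{-1}$ disjoint boxes with side lengths $\ell_j\vee b$.

Put $m=\lceil3L\rceil$. By Carathéodory's theorem, the restriction of $\pi$ to each box can be replaced by a measure with at most $CL^r$ atoms in the closed box and the same moments of degrees $0,\dots,m+1$. Let $\pi'$ be the sum of these measures. It has at most $J_b$ atoms. Add atoms at the origin until there are $J$, and raise every weight to at least $e^{-n}$. This adds mass at most $ne^{-n}$.

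Fix $g$ and $u\ge u_0$. Write $K(f)=\exp\{-\frac12(g-f)^\top(V_u+b^2I)^{-1}(g-f)\}$. If $f_0$ is the center of a box and $f_0+\delta$ lies in that box, then $\|\delta\|_{(V_u+b^2I)^{-1}}\le C$ by (EC.2).

The entire function $\zeta\mapsto K(f_0+\zeta\delta)$ thus has modulus at most $\exp(C|\zeta|^2)$. Cauchy's estimate on $|\zeta|=e$ shows that the Taylor polynomial of $K$ of degree $m$ has error at most $Ce^{-m}$ on the box. The matched moments and the tail bounds give

$$
\Big|\int K\,d(\pi-\pi')\Big|+\Big\|\int fK\,d(\pi-\pi')\Big\|\le C\sqrt L\,e^{-3L},
$$

uniformly in $g$ and $u$.

Use the atoms and log weights of $\pi'$ as centers and offsets. Then $\widetilde\xi_u(g)=\int fK\,d\pi'/\int K\,d\pi'$ has norm at most $C\sqrt L$, and

$$
\widetilde\xi_u(g)-\xi_u^b(g)=\frac{\int\{f-\widetilde\xi_u(g)\}K\,d(\pi'-\pi)}{\int K\,d\pi}.
$$

The denominator is at least $k_u(g)$. The difference is therefore at most $CLe^{-2L}$ in norm whenever $k_u(g)\ge e^{-L}$.

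*Step 3: integration.* Use the second bound in (EC.3) where Steps 1 and 2 apply. Use the first bound on the event of probability at most $n^{-2}$ excluded in Step 1. All remaining events are negligible. By (EC.2) and (EC.4), $\mathcal R(S)\le CLb^2/\tau+CL^3n^{-2}$, which proves part 2. $\square$

## EC.3 Proof of Theorem 3.2

We use the following oracle inequality for both training and selection.

**Lemma EC.2.** Let $\kappa\le\bar\kappa\le1$ and $L\le H\le n/L^{3/2}$. Let $\mathcal F$ be a deterministic set of candidates with clipping levels at most $\bar\kappa$. Suppose $\mathcal F_0\subseteq\mathcal F$ has at most $e^H$ elements, and every $S\in\mathcal F$ has a neighbor $S'\in\mathcal F_0$ with

$$
\|S_u(y)-S'_u(y)\|\le e^{-L}(1+\|y\|)^2\quad\text{for all }y\text{ and }u\in[u_0,u_2].
$$

Let $\widehat S$ minimize the average loss over $\mathcal F$ on $n'\in[n/3,n]$ independent tensors. Outside an event of negligible probability,

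$$
\mathcal R(\widehat S)\le C\inf_{S\in\mathcal F}\mathcal R(S)+CL^4\bar\kappa H/n .
$$

*Proof.* Write $P$ and $P_n$ for the population and sample averages. With $\Delta_u=S_u(y_u)-S_u^*(y_u)$, define

$$
Q_S(x)=\int_{u_1}^{u_2}\mathbb E_z\|\Delta_u\|^2du,\qquad N_S(x)=\int_{u_1}^{u_2}\mathbb E_z\{\chi_u\langle\Delta_u,\eta_u\rangle\}\,du .
$$

Since $u_1-u_0\le2e^{-L}$, the difference between $PQ_S$ and $\mathcal R(S)$ is negligible.

The excess loss $\mathcal L(x;S)-\mathcal L(x;S^*)$ equals $Q_S+2N_S$ plus a remainder from $\{\chi_u=0\}$. By the moment bounds in Section EC.1, the supremum of the absolute remainder over $S$ has negligible expectation. The same is true of the largest change in loss between neighbors. By Markov's inequality, both sample averages are negligible outside a negligible event. Neighbors also have negligibly different risks.

*Step 1: the noise term.* Apply Jensen's inequality to the probability measure $v_u\,du/\bar v$ and to $\mathbb E_z$. For either sign,

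$$
P\exp\Big\{\frac{\pm2N_S-Q_S/2}{4\bar v}\Big\}
\le\int_{u_1}^{u_2}\frac{v_u}{\bar v}\,\mathbb E\exp\Big[\chi_u\Big\{\pm\frac{\langle\Delta_u,\eta_u\rangle}{2v_u}-\frac{\|\Delta_u\|^2}{8v_u}\Big\}\Big]du\le1 .
$$

The last step conditions on $y_u$ and uses Lemma EC.1. Chernoff's inequality and a union bound show that, with probability at least $1-2e^{-H}$,

$$
2|P_nN_S|\le\tfrac12P_nQ_S+CL^2\kappa H/n\qquad\text{for all }S\in\mathcal F_0 . \tag{EC.5}
$$

*Step 2: the quadratic term.* Write $\Delta_u=\Delta_u^{(1)}+\Delta_u^{(2)}$, where

$$
\Delta^{(1)}_u=M\widetilde\Omega_u^{-1}(\widetilde A\widetilde g-y_u)-M\Omega_u^{-1}(Ag_u-y_u)
$$

is linear in $y_u$. Define $Q^{(1)}$ and $Q^{(2)}$ from these two parts in the same way as $Q_S$.

Clipping and Lemma EC.1 give $\|\Delta_u^{(2)}\|^2\le CL^2\bar\kappa/\tau_u$ on $\{\chi_u=1\}$. Hence $PQ^{(2)}\le CL^3\bar\kappa$. By Markov's inequality applied to the contribution of $\{\chi_u=0\}$, we also have $Q^{(2)}\le CL^3\bar\kappa$ outside a negligible event.

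Next, $Q^{(1)}(x)=x^\top Bx+q_0$ for some $B\succeq0$ and $q_0\ge0$. Put $Z_1=f^\top A^\top BAf$ and $Z_2=\sigma^2e^\top\Sigma^{1/2}B\Sigma^{1/2}e$. Then

$$
Q^{(1)}\le2Z_1+2Z_2+q_0,\qquad PQ^{(1)}=\mathbb EZ_1+\mathbb EZ_2+q_0 .
$$

Assumption 2.1 gives $Z_1\le c_f^{-1}\|f\|^2\,\mathbb EZ_1$. Unless $Z_2=0$, the ratio $Z_2/\mathbb EZ_2$ is a convex combination of squared standard Gaussians, so $\mathbb E\exp\{Z_2/(4\mathbb EZ_2)\}\le\sqrt2$. It follows that $Q^{(1)}\le CL\,PQ^{(1)}$ outside a negligible event.

Since $PQ^{(1)}\le2PQ_S+2PQ^{(2)}$, we conclude that

$$
\mathbb P(Q_S>B_S)\text{ is negligible},\qquad B_S=CL(PQ_S+L^3\bar\kappa), \tag{EC.6}
$$

with constants that do not depend on $S$. In particular, $PQ_S-P(Q_S\wedge B_S)$ is negligible.

The variable $Q_S\wedge B_S$ has variance at most $B_SPQ_S$. Bernstein's inequality gives, with probability at least $1-2e^{-H}$ and for all $S\in\mathcal F_0$,

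$$
|(P_n-P)(Q_S\wedge B_S)|\le\tfrac14PQ_S+CB_SH/n\le\tfrac12PQ_S+CL^4\bar\kappa H/n . \tag{EC.7}
$$

The last step uses $LH/n\le L^{-1/2}$.

*Step 3: comparison.* Let $S^\circ$ minimize $PQ_S$ over $\mathcal F_0$, and let $S'$ be a neighbor of $\widehat S$. Empirical optimality and (EC.5) give

$$
P_nQ_{S'}\le3P_nQ_{S^\circ}+CL^2\bar\kappa H/n .
$$

Negligible terms are absorbed because $\bar\kappa\ge n^{-C}$. The left side is at least $P_n(Q_{S'}\wedge B_{S'})$. For the single deterministic candidate $S^\circ$, (EC.6) shows that no sample value of $Q_{S^\circ}$ exceeds $B_{S^\circ}$, outside a negligible event. Applying (EC.7) on both sides proves the lemma. $\square$

*Covering the class.* The class $\mathcal S(J,\bar\kappa)$ has at most $C(p_{\max}+J)$ scalar parameters, each bounded by $n$. The identity $B^{-1}-B'^{-1}=B^{-1}(B'-B)B'^{-1}$ shows that all matrices in its definition are $n^C$-Lipschitz on the parameter set.

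The softmax arguments are quadratic in $y$. Softmax is Lipschitz from $\ell_\infty$ to $\ell_1$, and $\Pi_u$ is a contraction. Hence $S_u(y)$ is $n^C(1+\|y\|)^2$-Lipschitz in the parameters. Choose one admissible parameter from each occupied cell of a grid of mesh $n^{-C}e^{-L}$. This gives a set $\mathcal F_0$ with $H=CL(p_{\max}+J)$.

Let $\bar\kappa\in[\kappa,2\kappa]$ be a level in the tuning grid. For $J\le n/L^3$, Lemma EC.2 shows that the corresponding fit $\widehat S_J$ satisfies

$$
\mathcal R(\widehat S_J)\le C\inf_{\mathcal S(J,\bar\kappa)}\mathcal R+CL^5\kappa(p_{\max}+J)/n . \tag{EC.8}
$$

*Balancing.* Suppose first that $b_*\le\ell_1$. By (3.1), $J_{b_*}=C_1L^{3r/2}n\rho/\kappa$. Let $J$ be the smallest power of two that is at least $J_{b_*}$. If $J\le n/L^3$, then Theorem 3.1(2) and (EC.8) give

$$
\mathcal R(\widehat S_J)\le CL^{5+3r/2}\{\rho+(1+\kappa p_{\max})/n\}.
$$

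If $J>n/L^3$, then $\kappa\le CL^{3+3r/2}\rho$. If instead $b_*>\ell_1$, then $\kappa=\rho$. In both of these cases, Theorem 3.1(1) and (EC.8) give

$$
\mathcal R(\widehat S_1)\le CL^{6+3r/2}(\rho+\kappa p_{\max}/n).
$$

Without Assumption 2.2, take $b=0$. If $n\prod_j\ell_j\ge1$, then $J_0=C_1L^{3r/2}n\rho_0/\kappa$. Otherwise $\rho_0=\kappa$. The same argument therefore applies with $\rho_0$.

*Selection.* Condition on the first half of the sample. There are $O(L)$ fitted scores, each with clipping level at most one. Lemma EC.2 with $\mathcal F=\mathcal F_0$, $H=L$, and $\bar\kappa=1$ bounds $\mathcal R(\widehat s)$ by a constant times their smallest risk, plus $CL^5/n$. The total failure probability is negligible, and $L^{6+3r/2}=(\log n)^{3r+12}$. The second inequality in (3.4) follows from $\rho\le C\bar\rho$ and $\kappa\le1$. $\square$

## EC.4 Proofs of Proposition 4.1 and Theorem 4.1

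For $t_0>0$, a well-defined reverse process, and finite $\mathcal R(s)$, Proposition 4.1 of Kong et al. states that

$$
\mathcal K(Q_s)\le\tfrac12\mathcal R(s)+\mathbb E\,\mathrm{KL}\{P_T^{\mathcal T}(\cdot\mid x_{\mathcal C})\,\|\,N(0,I_{p_{\mathcal T}})\}.
$$

By convexity, the last term is at most

$$
\tfrac12\alpha_T^2\mathbb E\|Mx\|^2+\tfrac p2(h_T-1-\log h_T)\le Cpe^{-T}.
$$

For $t_0=0$, apply this bound at stopping times decreasing to zero. The true and generated laws converge weakly by path continuity. Joint lower semicontinuity of relative entropy and Fatou's lemma give the proposition.

The Jacobian of $\widetilde\xi_u$ is the softmax covariance of the centers times $(\widetilde V_u+b^2I)^{-1}$, which is bounded. Proposition 4.1 therefore applies to $\widehat s$. Since $pe^{-T}\le n^{-2}$, Theorem 4.1 follows from Theorem 3.2. $\square$

## EC.5 Proof of Theorem 4.2

We first record the standard reduction to testing (Tsybakov 2009, Chapter 2). Subscripts on losses identify the true law.

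**Lemma EC.3.** Let $N\ge64$. Suppose the laws $P_\epsilon$, $\epsilon\in\{0,1\}^N$, satisfy $n\,\mathrm{KL}(P_\epsilon\|P_\circ)\le N/50$ for a reference law $P_\circ$. Suppose that, whenever $\epsilon$ and $\epsilon'$ differ in at least $N/8$ places, all $Q$ and $s$ satisfy

$$
\mathcal D_\epsilon(Q)+\mathcal D_{\epsilon'}(Q)\ge c\sqrt\delta,\qquad \mathcal R_\epsilon(s)+\mathcal R_{\epsilon'}(s)+pe^{-T}\ge c\delta . \tag{EC.9}
$$

Then the family has lower rate $\delta$.

*Proof.* The Varshamov–Gilbert bound supplies at least $2^{N/8}$ words at mutual distance at least $N/8$. By Fano's inequality, every test among them has maximal error probability at least

$$
1-\frac{N/50+\log2}{(N/8)\log2}\ge\frac12 .
$$

By (EC.9), an estimate with loss below a sufficiently small multiple of the separation identifies the word. $\square$

We now prove a slightly more general statement than the theorem, for later use.

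**Lemma EC.4.** There is a constant $c_1>0$ such that, for $0<b\le b_*\wedge\ell_1$ and $0<a\le c_1b/\ell_1$, the family constructed below lies in $\mathcal P$ and has lower rate $(1-\lambda_1)\kappa a^2$.

Taking the largest allowed $b$ and $a$ gives $\kappa a^2=c_1^2\rho$, and hence Theorem 4.2.

*Proof. Step 1: construction.* Let $K\ge1$ be a large constant, chosen in Step 4. Put

$$
d_j=K(\ell_j\vee b),\qquad \mathsf D=\mathrm{diag}(d_j),\qquad N_j=\lceil100/(\ell_j\vee b)\rceil,\qquad N=\prod_jN_j\ge64 .
$$

Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^r$ and $|\partial_1\psi|\le1$. For bits indexed by $k\in\prod_j\{0,\dots,N_j-1\}$, define

$$
\Phi_\epsilon(v)=\sum_k\epsilon_k\{\psi(v-k)-\psi(-v-k)\},\qquad \varphi_\epsilon(f)=(\partial_1\Phi_\epsilon)(\mathsf D^{-1}f).
$$

The summands have disjoint supports. Thus derivatives of $\Phi_\epsilon$ of each fixed order are uniformly bounded, and $|\varphi_\epsilon|\le1$.

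Let $P_\circ$ have a standard Gaussian core with density $\phi$. Let $P_\epsilon$ have core density proportional to $(1+a\varphi_\epsilon)\phi$. For $c_1\le1/4$, this density is even and lies between $\phi/2$ and $2\phi$. Since $\mathbb E_\circ\exp(c_f\|f\|^2)\le\sqrt2$, Assumption 2.1 holds.

By data processing and the chi-square bound, $\mathrm{KL}(P_\epsilon\|P_\circ)\le2a^2$. Since $b\le b_*$, equation (3.1) gives

$$
na^2\le c_1^2nb^2/\ell_1^2\le c_1^2\prod_{j=1}^r(\ell_j\vee b)^{-1}\le c_1^2N .
$$

The information condition of Lemma EC.3 therefore holds for small $c_1$.

*Step 2: spatial regularity.* Under $P_\circ$, we have $f\mid y_u\sim N(m,W)$, where $W=(I+V_u^{-1})^{-1}$ and $m=(I-W)g_u$. Let $U_\epsilon=\varphi_\epsilon*N(0,W)$. The density of $y_u$ under $P_\epsilon$, relative to $P_\circ$, is proportional to $1+aU_\epsilon(m)$. Gaussian integration by parts gives

$$
\xi_u(g)=m+F(m),\qquad F=W\nabla\log(1+aU_\epsilon). \tag{EC.10}
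$$

By (EC.1), $\|W\|\,e_1^\top W^{-1}e_1\le C$ for every $u$. For a bounded function $\omega$, we therefore have

$$
\|W\nabla\partial_1\{\omega*N(0,W)\}(m)\|
=\big\|W^{1/2}\,\mathbb E\{\omega(m+W^{1/2}Z)(ZZ^\top-I)\}\,W^{-1/2}e_1\big\|\le C\|\omega\|_\infty . \tag{EC.11}
$$

Apply this to $\omega=d_1\Phi_\epsilon(\mathsf D^{-1}\cdot)$, for which $\partial_1\omega=\varphi_\epsilon$, and to its first derivatives. We obtain

$$
\|W\nabla U_\epsilon\|\le Cd_1,\qquad \|W\nabla^2U_\epsilon\|\le C\ell_1/b .
$$

Also, $\|\nabla U_\epsilon\|\le C/(Kb)$. Hence

$$
\|F\|\le Cad_1,\qquad \|\nabla F\|\le Ca\ell_1/b\le Cc_1 . \tag{EC.12}
$$

For small $c_1$, the map $\xi_u$ is globally $2$-Lipschitz at all times. Thus $P_\epsilon\in\mathcal P$.

*Step 3: variation left by the controls.* We may assume $\lambda_1<1$. Set $u=u_0$ and work under $P_\circ$. Then $W\asymp\mathrm{diag}(\ell_j^2)$ and $m\sim N(0,I-W)$, where $I-W=(I+V_u)^{-1}\succeq cI$. Put

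$$
H_{\mathcal T}=A^\top M\Omega_u^{-1}A\succeq c(1-\lambda_1)e_1e_1^\top/\tau,\qquad B=WH_{\mathcal T}W\preceq W .
$$

The law of total covariance gives

$$
\mathrm{Cov}(m\mid x_{\mathcal C})=(W^{-1}-H_{\mathcal T})^{-1}-W\succeq B .
$$

The inequality follows from $(I-X)^{-1}-I\succeq X$ with $X=W^{1/2}H_{\mathcal T}W^{1/2}$.

Let $w=Be_1/\sqrt{2B_{11}}$. By Cauchy–Schwarz, $ww^\top\preceq B/2$. Moreover, $w_1^2=B_{11}/2\ge c(1-\lambda_1)\ell_1^4/\tau$. The vector $\bar w=\mathsf D^{-1}w$ therefore satisfies

$$
c\sqrt{(1-\lambda_1)\kappa}/K\le\|\bar w\|\le C/K . \tag{EC.13}
$$

By joint Gaussianity, we can write $m=m_0+\zeta w$, where $\zeta\sim N(0,1)$ is independent of $(m_0,x_{\mathcal C})$. The vector $m_0$ is centered Gaussian, with covariance between $(I-W)/2$ and $I$. In particular, $(m_0-\zeta w,x_{\mathcal C})$ has the same law as $(m,x_{\mathcal C})$.

*Step 4: separation.* Let $\epsilon$ and $\epsilon'$ differ in at least $N/8$ places. Define

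$$
\Psi(v)=\log\frac{1+aU_\epsilon(\mathsf Dv)}{1+aU_{\epsilon'}(\mathsf Dv)} .
$$

We have $U_\epsilon(\mathsf Dv)=\mathbb E\,\partial_1\Phi_\epsilon(v+\mathsf D^{-1}W^{1/2}Z)$ and $\mathbb E\|\mathsf D^{-1}W^{1/2}Z\|\le C/K$. Thus $\nabla\Psi$ differs from $a\nabla\partial_1(\Phi_\epsilon-\Phi_{\epsilon'})$ by at most $Ca(K^{-1}+a)$. For $|\zeta|\le1$, it follows that

$$
\big|\Psi(v+\zeta\bar w)-\Psi(v-\zeta\bar w)-2a\zeta\langle\bar w,\nabla\partial_1(\Phi_\epsilon-\Phi_{\epsilon'})(v)\rangle\big|\le Ca|\zeta|\|\bar w\|(K^{-1}+a),
$$

where $C$ does not depend on $K$.

The nonzero, compactly supported function $\partial_1\psi$ cannot be constant along any direction. By compactness of the unit sphere, $\int|\langle\bar w,\nabla\partial_1\psi\rangle|\ge c_\psi\|\bar w\|$ for some $c_\psi>0$. Choose $K$ large and $c_1$ small, so that $C(K^{-1}+a)\le c_\psi$. On every cell where the bits differ,

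$$
\int_{k+[0,1]^r}|\Psi(v+\zeta\bar w)-\Psi(v-\zeta\bar w)|\,dv\ge c_\psi a|\zeta|\|\bar w\| .
$$

Since $N_jd_j\le102K$, the density of $\mathsf D^{-1}m_0$ on all these cells is at least $c\det\mathsf D\ge c/N$. Sum over the differing cells, integrate over $|\zeta|\le1$, and use (EC.13). With $\delta=(1-\lambda_1)\kappa a^2$, we obtain

$$
\mathbb E_\circ\big|\Psi(\mathsf D^{-1}m_0+\zeta\bar w)-\Psi(\mathsf D^{-1}m_0-\zeta\bar w)\big|\ge c\sqrt\delta . \tag{EC.14}
$$

Relative to $P_\circ$, the conditional density of $y_u$ given $x_{\mathcal C}$ is

$$
q_\epsilon=\frac{1+aU_\epsilon(m)}{\mathbb E_\circ\{1+aU_\epsilon(m)\mid x_{\mathcal C}\}}\in[1/2,2].
$$

The log ratio $\log(q_\epsilon/q_{\epsilon'})$ equals $\Psi(\mathsf D^{-1}m)$ minus a function of $x_{\mathcal C}$. By the symmetry in Step 3 and the triangle inequality, $\mathbb E_\circ|\log(q_\epsilon/q_{\epsilon'})|$ is at least half the left side of (EC.14). Hence $\mathbb E_\circ|q_\epsilon-q_{\epsilon'}|\ge c\sqrt\delta$.

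Both laws of $x_{\mathcal C}$ dominate one half of its reference law. The triangle inequality for total variation now gives the first condition in (EC.9).

*Step 5: scores.* Let $s'$ be the true score under $P_{\epsilon'}$, which is globally Lipschitz by Step 2. Apply the first condition in (EC.9) to $Q_{s'}$, and use Proposition 4.1 under both laws. This gives $c\delta\le\mathcal R_\epsilon(s')+pe^{-T}$.

Since $dP_\epsilon/dP_{\epsilon'}\le4$, every score $s$ satisfies $\mathcal R_\epsilon(s')\le2\mathcal R_\epsilon(s)+8\mathcal R_{\epsilon'}(s)$. The second condition in (EC.9) follows, and Lemma EC.3 completes the proof. $\square$

## EC.6 Proof of Theorem 4.3

*The core term.* Take $\Sigma=\sigma_{\min}^{2D}I$ and write $\varsigma^2=\sigma_{\min}^{2D}\sigma^2$. Let the columns of each $A_d$ be distinct coordinate vectors. Place the first at an index $i_d\in\mathcal T_d$ and all others outside $\mathcal T_d$. Then $G=\mathrm{diag}(0,1,\dots,1)$. Theorem 4.2 and (3.2) give the lower rate $\bar\rho$.

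*The loading term.* Assume that mode 1 is the largest. Let $N\ge p_{\max}/2-r$ count its indices that lie outside $\mathcal T_1$ and are not used by $A_1$. If $N<64$, then $p_{\max}/n\le C/n\le C\bar\rho$, and the proof is complete.

Otherwise, let $P_\circ$ have the loadings above and a standard Gaussian core. Let $v_\epsilon$ equal $(2\epsilon-\mathbf 1)/\sqrt N$ on these $N$ indices and zero elsewhere. Obtain $P_\epsilon$ by replacing the first column of $A_1$ with

$$
\gamma e_{i_1}+a\varsigma v_\epsilon,\qquad a^2=c_2N/n,\qquad \gamma=\sqrt{1-a^2\varsigma^2},
$$

where $c_2$ is a small constant. The columns remain orthonormal. The core regression is linear and $1$-Lipschitz, so $P_\epsilon\in\mathcal P$. Conditioning on $f$ gives

$$
\mathrm{KL}(P_\epsilon\|P_\circ)\le\|A_\epsilon-A\|_F^2/(2\varsigma^2)\le ra^2 .
$$

The information condition of Lemma EC.3 therefore holds.

Let $Y$ be the entry $(i_1,\dots,i_D)$ of $y_u$. Let $Z$ collect the $N$ selected control entries in the same mode-1 fiber, divided by $\varsigma$. Under $P_\epsilon$, the pair $(Y,Z)$ is independent of all other entries, and

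$$
Y\mid Z\sim N\Big(\frac{\gamma a\langle v_\epsilon,Z\rangle}{1+a^2},\ \frac{\gamma^2}{1+a^2}+u+\varsigma^2\Big).
$$

For $u\in[u_0,u_0+1]\subset[u_0,u_2]$, the variance is of constant order and does not depend on $\epsilon$.

For words at distance at least $N/8$, we have $\|v_\epsilon-v_{\epsilon'}\|^2\ge1/2$. The event $E=\{|\langle v_\epsilon-v_{\epsilon'},Z\rangle|\ge1/4\}$ thus has $P_\circ$-probability above $0.7$. By Pinsker's inequality, both laws of $y_u$ are within $\sqrt r\,a$ of the reference law in total variation. Their common part therefore gives $E$ mass at least $1/2$. The same holds for the laws of $x_{\mathcal C}$.

On $E$, the two conditional means differ by at least $ca$. So the conditional laws differ by at least $ca$ in total variation, and the $Y$-coordinates of the scores differ by at least $ca$. Integrate the triangle inequality against the common part, and for scores also over $u\in[u_0,u_0+1]$. This gives (EC.9) with $\delta=a^2\asymp p_{\max}/n$.

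The larger of the two lower rates is at least half their sum. $\square$

## EC.7 Proof of Proposition 4.2

Put $b_0=(\sqrt{t_0}/n)^{1/(r+1)}$. The hypotheses give

$$
\sigma\le b_0\le t_0,\qquad b_0^2/t_0=(nt_0^{r/2})^{-2/(r+1)}\le n^{-2/(2r+1)},\qquad \tau\asymp t_0 .
$$

Let $\lambda=R\sigma^2/\tau$, which is at most $1/2$ for large $n$. Start from the coordinate design in Section EC.6. Replace the first column of $A_1$ by $\sqrt{1-\lambda}\,e_{i_1}+\sqrt\lambda\,e_{i'}$, where $i'\notin\mathcal T_1$ is an unused index. Then $G=\mathrm{diag}(\lambda,1,\dots,1)$, $\ell_1^2=\tau/(1+R)$, and $\ell_j\le\sigma$ for $j\ge2$.

Take $b=b_0(1+R)^{-1/4}$ and $a=c_1b/(R\ell_1)$. Then $b\le\ell_1$ for large $n$. Also $b\le b_*$, because

$$
nb^2\prod_{j\ge2}(\ell_j\vee b)\le nb_0^{r+1}(1+R)^{-1/2}\le\ell_1 .
$$

Lemma EC.4 gives a lower rate of order $b^2/(R^2\tau)\ge c\,b_0^2/(t_0L)$. Its core densities have the required bounds, and their symmetry gives $\Xi(0,t)=0$. It remains to bound the time derivative of $\Xi$.

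In this design, $W$ is diagonal, and only

$$
W_{11}=\{1+(1-\lambda)/(u+\varsigma^2)+\lambda/\varsigma^2\}^{-1}\le C\tau/R
$$

depends on time. With dots denoting derivatives in $t$, we have $|\dot W_{11}|\le C(1+u)W_{11}^2/\tau_u^2\le CR^{-2}$.

By (EC.10), $\Xi(g,t)=(I-W)g+\alpha_tF(m)$, where $m=(I-W)g/\alpha_t$. Hence

$$
\partial_t\Xi=-\dot Wg-\tfrac12\alpha_tF+\nabla F\,\{\tfrac12(I-W)g-\dot Wg\}+\alpha_t\dot W_{11}\,\partial_{W_{11}}F .
$$

For $\|g\|\le\sqrt rR$, the first three terms are bounded, because (EC.12) gives $\|F\|\le C$ and $\|\nabla F\|\le C/R$.

For the last term, write $U=U_\epsilon$. The heat equation $\partial_{W_{11}}U=\partial_1^2U/2$ gives

$$
\partial_{W_{11}}F=\frac{a\,\partial_1U}{1+aU}\,e_1+\frac a2\,W\nabla\frac{\partial_1^2U}{1+aU}.
$$

We have $|\partial_1U|\le C/d_1$ and $|\partial_1^2U|\le C/d_1^2$. By (EC.11), $\|W\nabla U\|\le Cd_1$ and $\|W\nabla\partial_1^2U\|\le C/d_1$. Therefore

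$$
\|\partial_{W_{11}}F\|\le Ca/\ell_1\le Cb_0/t_0\le C,
$$

and $\partial_t\Xi$ is bounded by a constant. $\square$

## EC.8 Proof of Corollary 4.1

The reverse diffusion is nondegenerate on the treated coordinates, so the generated summary has a continuous law. This law gives $\widehat I$ probability $1-\alpha$.

Relative entropy adds over the $n_e$ tensors and decreases under measurable maps. By Pinsker's and Jensen's inequalities, the mean absolute coverage error for $Y_{t_0}$ is at most $\{n_e\mathcal K(Q_{\widehat s})/2\}^{1/2}$.

Under the forward coupling, $Y_{t_0}-Y_0=(\alpha_{t_0}-1)Y_0+h_{t_0}^{1/2}\|w\|\zeta$, where $\zeta$ is standard Gaussian. The variable $Y_0$ is a normalized sum of independent centered variables with sub-Gaussian norm at most $C\|w\|$. Hence $\mathbb P(|Y_{t_0}-Y_0|>\eta)\le1/n$ for $\eta=C\|w\|\sqrt{t_0\log n}$.

Outside this event, the two variables can differ in membership of $\widehat I$ only if $Y_0$ is within $\eta$ of an endpoint. That has conditional probability at most $4B_Y\eta$. The coverage error for $Y_0$ is therefore at most

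$$
\{n_e\mathcal K(Q_{\widehat s})/2\}^{1/2}+4B_Y\eta+1/n .
$$

At $t_0=n^{-2/(2r+1)}$, equation (1.2) gives $\bar\rho\le n^{-2/(2r+1)}$. Theorem 4.1 completes the proof. $\square$
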